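# Generating binary data with $K$-dependent correlation structures: NP-completeness and a near-optimal linear time method

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation studies often require binary variables with given marginal probabilities and a correlation matrix that vanishes beyond lag $K$. Jiang, Song, Hou and Zhao (2020) showed how to generate, in linear time, every feasible non-negative exchangeable or decaying-product structure with unequal probabilities. Their methods for the $K$-dependent structure cover only part of the feasible region, and they asked for a more general one. In this article, we determine how far such a method can go. Our main theorem is that feasibility is NP-complete already for $K=1$, that is, for tridiagonal correlation matrices. This holds even if all marginal probabilities and all lag-one correlations are arbitrarily close to $1/2$. Unless NP = RP, no polynomial time generator covers all feasible inputs. On the other hand, for every fixed $K$ and $\varepsilon>0$, we give a linear time generator that matches the specified moments exactly whenever the correlations remain feasible after multiplication by $1+\varepsilon$. It allows arbitrary probabilities and correlations of either sign. Its set-up cost is exponential in $1/\varepsilon$, and we prove that for large fixed $K$ this cost cannot be made polynomial unless NP = RP.

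## 1 Introduction

Sequences of binary outcomes are collected in longitudinal trials, in genetic studies and in many other settings. A standard working model for such data is the $K$-dependent correlation structure, in which two outcomes are uncorrelated when they are more than $K$ positions apart. To study a statistical method under this model, one has to generate data from it, usually with marginal probabilities that change along the sequence. This is possible only if a binary distribution with the specified moments exists, in which case we call the specification *feasible*.

Several methods accept a general correlation matrix. Emrich and Piedmonte (1991) thresholded a normal vector, and Qaqish (2003) used linear conditional means. Both methods miss some feasible inputs. Optimizing over the whole probability mass function reaches every feasible input, but the cost is exponential in the dimension (Lee 1993; Fontana and Semeraro 2018; Wong and Ben Chaouch 2026). This is to be expected, since Pitowsky (1991) proved that feasibility is NP-complete for general matrices. Caprara et al. (2026) recently extended his theorem to several related problems.

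Structured matrices can be much easier. Lunn and Davies (1998) gave linear time generators for three structures with equal probabilities. Jiang et al. (2020) extended them to unequal probabilities. For non-negative exchangeable and decaying-product structures, their algorithms work whenever the pairwise constraints of Prentice (1988) hold, and so cover every feasible input. For the $K$-dependent structure they obtained only partial coverage, even when $K=1$, and they left a more widely applicable algorithm as an open problem.

The feasible region of this structure is poorly understood. Chaganty and Joe (2006) showed that the Prentice constraints do not describe it when $K=1$. Kuna, Lebowitz and Speer (2007) studied a stationary example with $K=1$, and their upper and lower bounds do not meet. The difficulty comes from the zeros. If only the lag-one correlations were prescribed, a Markov chain would solve the problem, but the 1-dependent structure also constrains every distant pair. To our knowledge, the complexity of the problem was not known for any fixed $K\ge1$.

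We answer the question of Jiang et al. with three results.

1. Feasibility of a non-negative 1-dependent structure is NP-complete, and generating every feasible one is also intractable (Theorem 2.8). With equal probabilities the same problem has a one-line solution, so the hardness comes from unequal probabilities.
2. For any fixed $K$, a linear time algorithm reaches within any fixed factor $1+\varepsilon$ of the feasible limit, with no error in the moments (Theorems 2.2 and 2.3).
3. For large fixed $K$, the cost of such an algorithm cannot be polynomial in $1/\varepsilon$ (Theorem 2.9).

The lower bounds for generators assume NP $\ne$ RP, that is, that NP-complete problems have no randomized polynomial time algorithms.

## 2 Models and algorithms

Let $X=(X_1,\dots,X_m)'$ be a binary vector. A *specification* $(p,C)$ lists rational marginal probabilities $p_i\in(0,1)$ and rational covariances $c_{ij}$ for $i\ne j$. It is *$K$-dependent* if $c_{ij}=0$ whenever $|i-j|>K$. We write $\lambda C$ for the result of multiplying all these covariances, or equivalently all correlations, by $\lambda$. A *sign* is a variable with values in $\{-1,1\}$.

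### 2.1 Feasibility and the case of equal probabilities

Feasibility is a linear program in the $2^m$ cell probabilities, with $1+m(m+1)/2$ equations. A basic solution has at most that many non-zero entries, each of polynomial bit length. Hence the feasibility problem belongs to NP. If $(p,C)$ is feasible, then so is $(p,\lambda C)$ for $0\le\lambda\le1$, by mixing with the independent distribution.

The following elementary fact is included for comparison.

**Theorem 2.1.** *Let $p_1=\dots=p_m=p$. A 1-dependent structure with lag-one correlations $\rho_1,\dots,\rho_{m-1}\in[0,1]$ is feasible if and only if $\rho_{i-1}+\rho_i\le1$ for $1<i<m$.*

*Proof.* The variable $X_{i-1}-X_i+X_{i+1}$ is an integer with mean $p$, so its variance is at least $p(1-p)$. This gives $3-2\rho_{i-1}-2\rho_i\ge1$.

Conversely, draw $V$ uniformly from $[0,1]$. Pair $i$ with $i+1$ if $i$ is odd and $V\le\rho_i$, or if $i$ is even and $V>1-\rho_i$. These pairs are disjoint. Give each pair one common $Bern(p)$ value and each remaining index its own, all independently. $\square$

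### 2.2 $K$-dependent correlation structure with a margin

A natural idea is to cut the sequence into short independent blocks at a random offset. This is the shifting technique of Baker (1994), and Wang and Navascués (2018) use it to approximate marginals of stationary processes. It shrinks different lags by different factors. We therefore place a few isolated pairs between the blocks, which makes the factor the same at every lag up to $K$. The loss can then be compensated in advance.

For $0<\varepsilon\le1$, put $w=\lceil K(K+1)/\varepsilon\rceil$ and $P=w+K(K+1)$. Divide $P$ consecutive positions into groups as follows. The first $w$ positions form one group. They are followed by stretches of lengths $2,4,\dots,2K$. The stretch of length $2k$ is divided into $k$ groups, each consisting of two positions at distance $k$. Repeating this pattern gives a periodic partition of the integers.

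> **Algorithm 1.** Generate binary data under a $K$-dependent correlation structure.
>
> **Input:** A $K$-dependent specification $(p,C)$ and a margin $\varepsilon$.
> **Output:** The binary variables $X_1,\dots,X_m$.
>
> 0. For each interval of $\min(w,m)$ consecutive indices, find by linear programming a distribution that matches $(p,(P/w)C)$ on that interval. If some interval has none, report failure.
> 1. Shift the periodic partition by a uniform element of $\{0,\dots,P-1\}$, and restrict it to $\{1,\dots,m\}$.
> 2. Generate the groups independently. For each group, use the marginal of the distribution found for an interval that contains it.
> 3. Return $X_1,\dots,X_m$.

We first justify the algorithm and then give its applicable condition.

**Theorem 2.2.** *If Step 0 succeeds, Algorithm 1 returns binary data with exactly the specification $(p,C)$.*

*Proof.* Given the shift, $X_i$ has mean $p_i$. The conditional covariance of $X_i$ and $X_j$ is $(P/w)c_{ij}$ if $i$ and $j$ share a group, and zero otherwise. In particular, it is always zero when $|i-j|>K$.

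For $1\le k\le K$, the indices $i$ and $i+k$ lie in the same long group for $w-k$ shifts, and they form a two-element group for $k$ shifts. Thus they share a group with probability $w/P$, and their covariance is $c_{i,i+k}$. $\square$

**Theorem 2.3.** *If $(p,(1+\varepsilon)C)$ is feasible, Step 0 succeeds. It takes time $m\,2^{O(K^2/\varepsilon)}$ times a polynomial in the largest bit length of an input entry. After that, each vector is generated with $O(m)$ arithmetic operations.*

*Proof.* Since $P/w\le1+\varepsilon$, the specification $(p,(P/w)C)$ is feasible, and so is its restriction to any interval. Step 0 solves at most $m$ linear programs, each with at most $2^w$ unknowns. Their basic solutions have $O(w^2)$ atoms, so a long group is drawn by a binary search in a short table. A two-element group is drawn from a $2\times2$ table. $\square$

### 2.3 Encoding circuits by uncorrelated variables

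Our hardness proofs must store the solution of a hard problem in variables that are almost all uncorrelated. We do this by splitting each bit into random shares, as in the private circuits of Ishai, Sahai and Wagner (2003).

A *gate system* is a list of equations modulo 2 in bits $v_1,v_2,\dots$. Each equation is either affine in at most three bits, or of the form $v_iv_j=v_k$ with $i,j,k$ distinct. Such systems express Boolean circuits, so their solvability is NP-complete.

**Theorem 2.4.** *From a gate system one can construct in polynomial time affine functions $L_1,\dots,L_J$ on $\{-1,1\}^d$, with coefficients and constant terms in $\frac14\mathbb Z$ and with $|L_j|\le12$, such that the congruences*

$$L_j(y)\in2\mathbb Z,\qquad j=1,\dots,J,\tag{1}$$

*have the following properties.*

*(a) Every solution of (1) yields a solution of the gate system.*

*(b) If the gate system is solvable, then (1) has a random solution whose coordinates have mean zero and are uncorrelated.*

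*Proof.* For each $v_i$, introduce three bits $b_{i1},b_{i2},b_{i3}$, called its shares. We decode $v_i$ as their sum modulo 2. Each affine equation then says that a sum of at most nine shares and a constant bit is even.

For each pair $\{i,j\}$ that occurs in a product, introduce nine more bits $b_{i\alpha,j\beta}$, and require $b_{i\alpha}+b_{j\beta}+b_{i\alpha,j\beta}$ to be even. Under this requirement, $b_{i\alpha}b_{j\beta}=(b_{i\alpha}+b_{j\beta}-b_{i\alpha,j\beta})/2$. So the equation $v_iv_j=v_k$ becomes

$$\frac12\sum_{\alpha,\beta=1}^3(b_{i\alpha}+b_{j\beta}-b_{i\alpha,j\beta})+\sum_{\alpha=1}^3b_{k\alpha}\in2\mathbb Z .$$

Writing every bit as $(1-y)/2$ for a sign $y$ gives the functions $L_j$, and (a) follows.

For (b), fix a solution and choose the shares of each $v_i$ uniformly subject to their sum, independently for different $i$. Any one of our bits, and the sum modulo 2 of any two distinct ones, is a non-empty sum of shares that contains at most two shares of each $v_i$. Such a sum is uniform. $\square$

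The bound $|L_j|\le12$ means that the absolute values of the coefficients and the constant term of $L_j$ add up to at most 12. By adding an unused fair sign, we may assume that $d$ is odd.

### 2.4 1-dependent correlation structure with unequal probabilities

In this subsection we prove the main theorem. We take $m=2n$ and work with the signs $x_i=2X_i-1$. Given $\theta\in(0,1)$ and small numbers $u_1,\dots,u_n$, put

$$t=1-\theta,\qquad \gamma=\theta(n+1)/n,$$

and consider the 1-dependent specification

$$Ex_{2k-1}=Ex_{2k}=u_k,\qquad \operatorname{cov}(x_{2k-1},x_{2k})=1-\gamma-u_k^2,\qquad \operatorname{cov}(x_{2k},x_{2k+1})=\gamma .\tag{2}$$

The intuition is as follows. Any vector with these moments turns out to lie almost surely in one of two phases:

$$\mathcal A=\{x_{2k-1}=x_{2k}\text{ for all }k\},\qquad \mathcal B=\{x_{2k}=x_{2k+1}\text{ for all }k\}.$$

The differences between the means can only be produced in phase $\mathcal A$. The random choice of phase then creates long-range covariances, which have to be cancelled. Near the feasible limit, this cancellation forces a knapsack equation to hold in phase $\mathcal A$. We choose the means so that this equation contains the congruences (1) as its digits, in the manner of Karp (1972).

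The moments needed in phase $\mathcal A$ are described by a linear functional $\Lambda$ on polynomials of degree at most two in $y_1,\dots,y_n$:

$$\Lambda(1)=\Lambda(y_k^2)=1,\qquad \Lambda(y_k)=\frac{u_k}{t},\qquad \Lambda(y_ky_l)=\frac{u_ku_l+\theta/n}{t}\quad(k\ne l).\tag{3}$$

For an affine function $e=\langle a,y\rangle-T$ with $\sum_ka_k=0$, direct expansion gives

$$\begin{aligned}t\Lambda(e)&=\langle a,u\rangle-tT,\\ t\Lambda(ey_k)&=a_k(1-\gamma-u_k^2)-u_k(T-\langle a,u\rangle),\\ \Lambda(e^2)&=\textstyle\sum_ka_k\Lambda(ey_k)-T\Lambda(e).\end{aligned}\tag{4}$$

Let $R\ge d+J+3$ be a multiple of 8 that exceeds a sufficiently large absolute constant, and put

$$M=R^4,\qquad N=R^6,\qquad H=R^{24},\qquad h=2R^{12},\qquad L_0=0.$$

All constants in $O(\cdot)$ are absolute.

> **Algorithm 2.** Construct a 1-dependent specification from the congruences (1).
>
> **Input:** The functions $L_1,\dots,L_J$ of the *core* signs $y_1,\dots,y_d$, and the integer $R$.
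> **Output:** A specification of the form (2).
>
> 1. Add classes of further signs, labelled $0,\dots,J-1,+,-$. Denote their sizes by $N_0,\dots,N_{J-1},N_+,N_-$ and their sums by $s_0,\dots,s_{J-1},s_+,s_-$. Let $n$ be the total number of signs, including the core.
> 2. Define the weights $a_k$ and the target $T$ by
> $$e=\sum_{j=0}^{J-1}M^j(s_j-L_j)+M^J(s_+-s_--h-L_J)=\langle a,y\rangle-T.$$
> 3. Choose even sizes $N_j\in[N,N+2M)$, $N_+=H$ and $N_-=H+O(R^2)$ such that $\sum_ka_k=0$.
> 4. Find rational $\theta\in[\frac12-\frac1R,\frac12+\frac1R]$ and rational $u_k=(1+O(1/R))\,a_k/T$, constant on each class, such that
> $$|\Lambda(ey_k)|\le(nT)^{-2}\ \text{ for all }k,\qquad |\Lambda(e)+R^{-2}T^{-1}|\le(nT)^{-2}.$$
> 5. Return the specification (2).

We show in turn that these steps can be carried out, that a solvable gate system gives a feasible specification, and that data with this specification reveal a solution.

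**Theorem 2.5.** *Algorithm 2 can be carried out in time polynomial in $R$. In its output, $n$ is odd, and all marginal probabilities and lag-one correlations equal $1/2+O(1/R)$. The correlations can be taken rational.*

*Proof.* Since 8 divides $M$, the core weights and $T$ are even integers. The absolute values of the core weights add up to at most $24M^J$. Let $a_{\rm core}$ be the sum of the core weights.

Take $N_j=N+2\nu_j$, where $\nu_0,\dots,\nu_{J-1}$ are the base-$M$ digits of $-(a_{\rm core}+N\sum_{j<J}M^j)/2$ modulo $M^J$. Then

$$N_-=H+M^{-J}\Big(a_{\rm core}+\sum_{j<J}N_jM^j\Big)$$

is an even integer, and Step 3 is complete. The number $n$ is odd because $d$ is odd. Moreover,

$$n=2H+O(R^7),\qquad T=M^J(h+O(1)),\qquad \frac{\|a\|^2}{T^2}=\frac12+O(R^{-12}),\qquad \frac{a_k}T=O(R^{-12}).\tag{5}$$

For Step 4, let $\theta$ range over the stated interval and put

$$B=\theta T+\frac{t}{R^2T},\qquad u_k=\frac{2a_k(1-\gamma)}{B+\sqrt{B^2+4a_k^2(1-\gamma)}} .$$

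Then $a_k(1-\gamma-u_k^2)=Bu_k$. By (5), $u_k=(1+O(R^{-12}))\,ta_k/(\theta T)$, and therefore

$$F(\theta):=\langle a,u\rangle+B-T=tT\Big(\frac1{2\theta}-1+O(R^{-12})\Big).$$

So $F$ changes sign on the interval. At a zero of $F$, the identities (4) give $\Lambda(ey_k)=0$ and $\Lambda(e)=-R^{-2}T^{-1}$.

All the functions involved have derivatives bounded by a polynomial in $nT$. Hence bisection in $\theta$, followed by rounding the $u_k$, meets the tolerance of Step 4 with $O(\log nT)=O(R\log R)$ steps and digits. We round each $u_k$ to a number $2q/(1+q^2)$ with $q$ rational, so that $\sqrt{1-u_k^2}$ is rational. The claims about the probabilities and correlations now follow from (2). $\square$

Step 4, together with (3), (4) and (5), gives

$$\Lambda(y_k)=O(R^{-12}),\qquad \Lambda(y_ky_l)=O(R^{-24})\ \ (k\ne l),\qquad \Lambda(e^2)=R^{-2}+O(1/T),\tag{6}$$

where $T\ge R^{16}$. Both of the next two proofs use the *carries* $\zeta_0,\dots,\zeta_J$ of the knapsack equation. These are the affine functions of $y$ defined by

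$$2\zeta_0=e,\qquad 2M\zeta_{j+1}=2\zeta_j+L_j-s_j\quad(0\le j<J).\tag{7}$$

Solving the recursion gives

$$2\zeta_j=M^{-j}e-\sum_{i<j}M^{i-j}(s_i-L_i),\qquad 2\zeta_J=s_+-s_--h-L_J.\tag{8}$$

**Theorem 2.6.** *If the gate system is solvable, the specification returned by Algorithm 2 is feasible.*

*Proof.* We first show that it suffices to find a random $y\in\{-1,1\}^n$ with the moments $\Lambda$. With probability $t$, set $x_{2k-1}=x_{2k}=y_k$. With probability $\theta$, draw signs $z_0,\dots,z_n$ uniformly subject to $\sum_kz_k=0$, and set $x_{2k-1}=z_{k-1}$ and $x_{2k}=z_k$.

Since $Ez_k=0$, the means are as in (2). Since $Ez_kz_l=-1/n$ for $k\neq l$, we get $Ex_{2k-1}x_{2k}=1-\gamma$ and $Ex_{2k}x_{2k+1}=u_ku_{k+1}+\gamma$. At larger lags, the term $\theta/n$ in (3) is cancelled by the second component, and the covariance is zero. Thus (2) holds.

*Change of variables.* We need only construct the core signs and the class sums, with the first and second moments that $\Lambda$ prescribes. Indeed, we can then fill each class uniformly at random subject to its sum. The resulting distribution and $\Lambda$ are both invariant under permutations within classes, so all their first and second moments agree.

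Let $s_*$ be an even integer within 1 of $\Lambda(s_-)$. Then $s_*=O(R^{12})$. Put

$$\zeta_*=\frac{s_--s_*}{2R^{13}},\qquad \zeta=(\zeta_0,\dots,\zeta_J,\zeta_*).$$

By (7) and (8), passing from the core and the class sums to the core and $\zeta$ is an invertible affine map, with inverse

$$s_j=2\zeta_j+L_j-2M\zeta_{j+1},\qquad s_-=s_*+2R^{13}\zeta_*,\qquad s_+=s_-+h+L_J+2\zeta_J .$$

For given core signs, call $\zeta$ *admissible* if all its entries lie in $[-1,1]$, $\zeta_*$ is an integer, and $2\zeta_j+L_j\in2\mathbb Z$ for $0\le j\le J$. An admissible $\zeta$ always exists. It has $2\zeta_j\in\frac14\mathbb Z$, so all the class sums above are even integers. They also satisfy $|s_j|\le2M+14\le N_j$ and $|s_\pm|=O(R^{13})\le N_\pm$, so they are attainable. It remains to construct random core signs and an admissible $\zeta$ with the moments $\Lambda$.

*The required moments.* We claim that, for distinct $j,l\in\{0,\dots,J,*\}$ and every core index $k$,

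$$\Lambda(\zeta_j^2)=\frac{1+O(1/R)}{4R^2},\qquad \Lambda(\zeta_j),\ \Lambda(\zeta_jy_k),\ \Lambda(\zeta_j\zeta_l)=O(R^{-4}).\tag{9}$$

Write $f_i=s_i-L_i$ for $i<J$. By (6),

$$\Lambda(f_if_{i'})=N_i\mathbf 1_{\{i=i'\}}+O(1),\qquad \Lambda(f_i)=O(1),\qquad \Lambda(f_iy_k)=O(1).$$

By Step 4, $\Lambda(eg)=O(1/T)$ when $g$ is any of $1$, $y_k$, $f_i$, $\zeta_*$. Substitute these estimates in the first formula of (8), and use $N_i/M^2=R^{-2}+O(R^{-4})$ and the value of $\Lambda(e^2)$ in (6). This proves (9) for all indices other than $*$.

For the index $*$, note that for any $k\ne l$,

$$\Lambda(y_ky_l)-\Lambda(y_k)\Lambda(y_l)=\frac\theta t\Big(\frac1n-\frac{u_ku_l}t\Big)=O(1/H).$$

If $k$ and $l$ both belong to the class $-$, then $1/n$ and $u_ku_l/t$ both equal $(1+O(1/R))/(2H)$, and the bound improves to $O(1/(RH))$. Hence $\Lambda((s_--s_*)^2)=H(1+O(1/R))$, while $\Lambda((s_--s_*)y_k)=O(1)$ for every $k$ outside this class. It follows that $\Lambda(\zeta_*)$, $\Lambda(\zeta_*y_k)$ and $\Lambda(\zeta_*f_i)$ are all $O(R^{-7})$. This completes the proof of (9).

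*The construction.* We mix two components. The first has weight $\omega=R^{-4}$. In it, the core has the probability mass function

$$2^{-d}\Big(1+\omega^{-1}\sum_{k\le d}\Lambda(y_k)y_k+\omega^{-1}\sum_{k<l\le d}\Lambda(y_ky_l)y_ky_l\Big),$$

which is non-negative by (6), and $\zeta$ is chosen admissibly by any fixed rule. The second component has weight $1-\omega$. In it, the core is the random solution from Theorem 2.4(b). The mixture already has the required core moments.

Let $b_j$, $b_{jk}$ and $G_{jl}$ be the values that $E\zeta_j$, $E\zeta_jy_k$ and $E\zeta_j\zeta_l$ must take in the second component for the mixture to match $\Lambda$. The first component contributes at most $\omega$ in absolute value to each moment, so these numbers also satisfy the estimates (9). Put $\mu_j(y)=b_j+\sum_{k\le d}b_{jk}y_k$, and let $\iota_j$ denote the $j$th unit vector. Given the core, choose $\zeta$ as follows:

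- For each unordered pair $\{j,l\}$, take each of the two vectors $\pm(\iota_j+\operatorname{sgn}(G_{jl})\iota_l)$ with probability $|G_{jl}|/2$.
- For each $j$, take $\pm\iota_j$ with probability $\frac12\big(G_{jj}-\sum_{l\ne j}|G_{jl}|\pm\mu_j(y)\big)$.
- Otherwise take $\zeta=0$.

These probabilities are non-negative, because $G_{jj}$ has order $R^{-2}$ while $\sum_{l\ne j}|G_{jl}|+|\mu_j(y)|=O(R^{-3})$. Those in the first two items add up to at most $\sum_jG_{jj}=O(1/R)$. The vector $\zeta$ is admissible, because it has entries in $\{-1,0,1\}$ and the core satisfies (1).

By construction, $E(\zeta_j\mid y)=\mu_j(y)$ and $E(\zeta_j\zeta_l\mid y)=G_{jl}$. The core signs are centred and uncorrelated, so $E\zeta_j=b_j$ and $E\zeta_jy_k=b_{jk}$, as required. $\square$

**Theorem 2.7.** *Let $x$ be any random sign vector with the specification returned by Algorithm 2, and put $y_k=x_{2k}$. Then the core signs satisfy (1) with probability at least $1/2-O(1/R)$.*

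*Proof.* For real coefficients $g_1,\dots,g_{2n}$, with $g_0=g_{2n+1}=0$, the specification (2) gives

$$\operatorname{Var}\Big(\sum_ig_ix_i\Big)=\sum_{k=1}^n(1-\gamma-u_k^2)(g_{2k-1}+g_{2k})^2+\gamma\sum_{k=0}^n(g_{2k}+g_{2k+1})^2.\tag{10}$$

*The two phases.* Consider an alternating sum of an odd number of consecutive $x_i$. Exactly one term survives in each of the two sums in (10). If the term in the first sum has index $k$, the alternating sum has variance $1-u_k^2$ and mean $\pm u_k$. So its second moment is 1. Being an odd integer, it equals $\pm1$ almost surely. (This is a tight hypermetric inequality; see Deza and Laurent 1997.)

Put $S_j=\sum_{i\le j}(-1)^ix_i$ for $0\le j\le2n$. We have shown that $|S_i-S_j|=1$ whenever $i-j$ is odd. If all even-indexed $S_j$ are equal, then $\mathcal A$ holds. If two of them differ, every odd-indexed $S_j$ is their midpoint, and $\mathcal B$ holds. Thus $\Pr(\mathcal A\cup\mathcal B)=1$.

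*The knapsack equation.* Put $\Delta_k=x_{2k-1}-x_{2k}$ and

$$U=\sum_{k<n}(a_1+\dots+a_k)(x_{2k}-x_{2k+1}),\qquad W=1-\frac1{(n+1)^2}\sum_{0\le j<l\le n}(\Delta_{j+1}+\dots+\Delta_l)^2 .$$

On $\mathcal A$ we have $W=1$, and $U=\langle a,y\rangle$ because $\sum_ka_k=0$. On $\mathcal B$ we have $U=0$. There we can write $x_{2k-1}=z_{k-1}$ and $x_{2k}=z_k$, so that $\Delta_{j+1}+\dots+\Delta_l=z_j-z_l$. Hence $W=(z_0+\dots+z_n)^2/(n+1)^2\ge0$ on $\mathcal B$.

By (10), each sum $\Delta_{j+1}+\dots+\Delta_l$ has second moment $2\gamma$, so $EW=1-\gamma n/(n+1)=t$. Also $EU=\langle a,u\rangle$ and $\operatorname{Var}U=\sum_ka_k^2(1-\gamma-u_k^2)$. Comparing with (4) and using (6), we obtain

$$E(e^2\mathbf 1_{\mathcal A})+T^2E(W\mathbf 1_{\mathcal A^c})=E(U^2-2TU+T^2W)=t\Lambda(e^2)\le R^{-2}.$$

Both terms on the left are non-negative. Hence $\Pr(\mathcal A)=t-E(W\mathbf 1_{\mathcal A^c})\ge t-R^{-2}$. Since $e$ is an integer, we also have $\Pr(\mathcal A,\ e\ne0)\le R^{-2}$. Therefore $\Pr(e=0)\ge t-2R^{-2}$.

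*The congruences.* The variables $x_{2k}$ are uncorrelated, so $Es_j^2=O(N)$ for $j<J$. By Chebyshev's inequality, the probability that some $|s_j|$ exceeds $M/8$ is $O(JN/M^2)=O(1/R)$. So with probability at least $1/2-O(1/R)$ we have $e=0$ and $|s_j|\le M/8$ for all $j<J$. On this event $\zeta_0=0$, and (7) gives by induction

$$|2\zeta_{j+1}|\le\frac{1/4+12+M/8}{M}<\frac14 .$$

Finally, $2\zeta_j+L_j$ is an even integer for every sign vector. For $j=J$ this follows from (8), because all class sums are even. If it holds for $j+1$, then $2\zeta_{j+1}\in\frac14\mathbb Z$, and so $2\zeta_j+L_j=s_j+2M\zeta_{j+1}$ is even. In particular, every $2\zeta_j$ lies in $\frac14\mathbb Z$. On our event the carries therefore vanish, and every $L_j$ is even. $\square$

We can now state the main theorem.

**Theorem 2.8.** *Fix $\delta>0$. Consider 1-dependent specifications in which all marginal probabilities and all lag-one correlations are rational and lie within $\delta$ of $1/2$.*

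*(a) Deciding whether such a specification is feasible is NP-complete.*

*(b) Unless NP = RP, no randomized polynomial time algorithm generates data for every feasible specification of this kind. This remains true if the output only has to be within total variation distance $1/4$ of some distribution with the specified moments.*

*Proof.* Membership in NP was shown in Section 2.1. Given a gate system, apply Theorem 2.4 and then Algorithm 2, with $R$ of order $d+J+1/\delta$. By Theorem 2.5, this takes polynomial time and gives a specification of the stated kind. By Theorems 2.6 and 2.7, it is feasible if and only if the gate system is solvable. This proves (a).

For (b), run the supposed generator on this specification, stopping it at its time bound, and test whether the core signs satisfy (1). If the gate system is unsolvable, the test never succeeds. If it is solvable, the test succeeds with probability at least $1/4-O(1/R)$ by Theorem 2.7. Repeating the test gives NP = RP. $\square$

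### 2.5 $K$-dependent correlation structure with a small margin

The preceding reduction uses numbers with many digits. With a wider band, a fixed finite set of numbers suffices, and this limits how fast any method can approach the feasible boundary. The idea is to use the zero correlations to copy data over long distances.

**Theorem 2.9.** *There is an absolute constant $K_0$ with the following properties.*

*(a) Feasibility of non-negative $K_0$-dependent specifications is NP-complete, even when all probabilities and covariances come from a fixed finite set.*

*(b) Unless NP = RP, no randomized algorithm that runs in time polynomial in the input length and $1/\varepsilon$ generates every non-negative $K_0$-dependent $(p,C)$ for which $(p,(1+\varepsilon)C)$ is feasible.*

*Proof.* Start from the congruences (1) of a given gate system.

*A local system.* Arrange signs $D_1,\dots,D_{Jd}$ on a line, divided into $J$ consecutive rows of length $d$. Odd rows are meant to contain $y$, and even rows to contain $y$ in reverse order. Call positions $k$ in row $j$ and $l$ in row $j+1$ *mirrored* if $k+l=2jd+1$. Impose the following constraints.

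1. Row $j$, read in its intended order, satisfies the $j$th congruence. This is checked by storing at each position a running sum of $4L_j$ modulo 8.
2. For $j<J$, we have $D_{jd}=D_{jd+1}$.
3. For $j<J$, three signs $\varphi_j,\eta_j^+,\eta_j^-$ are copied from each position to the next along rows $j$ and $j+1$.
4. For $j<J$ and $\tau\in\{+,-\}$, there are signs $F_k^\tau$ for $k,k+1$ in row $j$, and $G_l^\tau$ for $l-1,l$ in row $j+1$. They satisfy

$$F_k^\tau=\begin{cases}\eta_j^\tau D_k,&\varphi_j=\tau,\\ \eta_j^\tau D_{k+1},&\varphi_j\ne\tau,\end{cases}\qquad G_l^\tau=\begin{cases}\eta_j^\tau D_l,&\varphi_j=\tau,\\ -\eta_j^\tau D_{l-1},&\varphi_j\ne\tau.\end{cases}$$

The last constraint implies

$$F_k^+G_l^++F_k^-G_l^-=D_kD_l-D_{k+1}D_{l-1}.\tag{11}$$

Each elementary constraint involves a bounded number of bits at adjacent positions. Replacing it by a circuit gives a gate system with a bounded number of bits and equations per position.

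*The specification.* Apply the construction of Theorem 2.4 to this local system. In addition, keep each $F_k^\tau$ and $G_l^\tau$ as a sign of its own, tied to its three shares by one more congruence. Call all the resulting signs *base signs*, denote them by $\xi_i$, and specify that they have mean zero and are uncorrelated.

Now consider one congruence $L=\beta+\sum_i\alpha_i\xi_i\in2\mathbb Z$ among the base signs, where the sum runs over the signs that occur in it. Adding even integers to $\beta$ and the $\alpha_i$ does not change the congruence, so we may assume $0\le\beta<2$ and $4\le\alpha_i<6$. Let $b$ be the even integer in $[\sum\alpha_i+2,\sum\alpha_i+4)$. Introduce $b$ new signs $V_1,\dots,V_b$, meant to be uniformly distributed subject to having sum $L$. Accordingly, specify

$$EV_r=\frac\beta b,\qquad \operatorname{cov}(V_r,\xi_i)=\frac{\alpha_i}b,\qquad \operatorname{cov}(V_r,V_{r'})=\frac{\sum\alpha_i^2-b+\beta^2/b}{b(b-1)}\quad(r\ne r'),$$

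with $\alpha_i=0$ for base signs that do not occur in $L$. For new signs that belong to two different congruences, specify the covariance $\sum_i\alpha_i\alpha_i'/(bb')$.

All these covariances are non-negative, since $\sum\alpha_i^2\ge4\sum\alpha_i\ge b$. All the specified numbers come from a fixed finite set. If we order the $m$ signs by position, the specification $(p,C)$ is $K_0$-dependent for an absolute constant $K_0$. Under it, each difference $\sum_rV_r-L$ has mean zero and variance zero.

*Feasibility in the solvable case.* Fill the rows from one random solution $y$ given by Theorem 2.4(b). Take all the $\varphi_j$ and $\eta_j^\tau$ to be independent fair signs. Because of the factors $\eta_j^\tau$, the signs $F$ and $G$ have mean zero, and two of them are uncorrelated if they belong to different pairs $(j,\tau)$. Within one pair $(j,\tau)$, two $F$'s or two $G$'s are uncorrelated because distinct coordinates of $y$ are. Finally,

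$$EF_k^\tau G_l^\tau=\tfrac12(ED_kD_l-ED_{k+1}D_{l-1})=0,$$

since both expectations are 1 if $k$ and $l$ are mirrored, and both are 0 otherwise.

Given this solution of the local system, the remaining base signs are centred and uncorrelated, by the proof of Theorem 2.4. So all the base signs have the specified moments. Drawing the $V$'s as intended, independently for different congruences, realizes $(p,C)$.

*Recovering a solution.* Let $0\le\varepsilon\le m^{-4}$, and take any random vector with the specification $(p,C/(1+\varepsilon))$. Each difference $\sum_rV_r-L$ takes values in $\frac14\mathbb Z$ and has second moment $O(\varepsilon)$. Hence all the congruences hold outside an event of probability $O(m\varepsilon)$.

Decode the $D_k$ from their shares. The base signs $F$ and $G$ are still centred and uncorrelated, so (11) gives

$$ED_kD_l=ED_{k+1}D_{l-1}+O(m\varepsilon).$$

Starting from constraint 2 and moving outwards, we find that $\Pr(D_k\ne D_l)=O(m^2\varepsilon)$ for every mirrored pair. Thus, with probability $1-O(m^3\varepsilon)$, all rows contain the same vector $y$, and this vector satisfies all of (1).

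Taking $\varepsilon=0$ proves (a). For (b), run the supposed generator on $(p,C/(1+\varepsilon))$ with $\varepsilon=m^{-4}$. If the gate system is solvable, the output yields a solution with probability $1-O(1/m)$, and we conclude as in Theorem 2.8. $\square$

## 3 Performance

In this section we summarize the range and the cost of the method. These are consequences of the theorems above, and we report no timing experiments.

### 3.1 Effectiveness

Fix the marginal probabilities and the relative sizes of the correlations, and ask how far the correlations can be scaled up. Algorithm 1 reaches at least the fraction $w/(w+K(K+1))$ of the largest feasible scale, in every dimension. For $K=1$, this fraction is 80% with blocks of length 8 and 90% with blocks of length 18.

By comparison, the two 1-dependent algorithms of Jiang et al. (2020) can stop at half of the feasible scale. With a common probability $p$ and a common correlation $\rho$, their conditions for arbitrarily large dimension are $\rho\le\sqrt p/(1+\sqrt p)$ and $\rho\le1/4$. For $p\le1/9$ they therefore reach only $1/4$, while the feasible limit is $1/2$.

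A failure of Algorithm 1 is also informative. It proves that the requested correlations become infeasible when multiplied by $1+\varepsilon$.

### 3.2 Computational efficiency

Step 0 of Algorithm 1 is performed once, and the number of operations for each further sample does not depend on $\varepsilon$. Table 1 collects the upper and lower bounds.

**Table 1.** Cost of generating $K$-dependent binary data. The lower bounds assume NP $\ne$ RP.

| Structure | Inputs to be covered | Cost | Theorem |
|---|---|---|---|
| $K=1$, non-negative, equal probabilities | All feasible inputs | Linear in $m$ | 2.1 |
| Any fixed $K\ge1$, non-negative, unequal probabilities | All feasible inputs | Not polynomial | 2.8 |
| Any fixed $K$, any signs and probabilities | Feasible with a fixed margin $\varepsilon$ | Linear in $m$ | 2.3 |
| Any fixed $K\ge K_0$, non-negative | Feasible with a margin $\varepsilon$ given as input | Not polynomial in $m$ and $1/\varepsilon$ | 2.9 |

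## 4 Discussion and conclusions

We have shown that the three structures treated by Lunn and Davies (1998) behave very differently once the marginal probabilities are allowed to vary. The non-negative exchangeable and decaying-product structures remain easy, as Jiang et al. (2020) proved. The 1-dependent structure becomes as hard, in the sense of NP-completeness, as an arbitrary correlation matrix. In particular, unless P = NP, no strengthening of the Prentice constraints that can be checked in polynomial time is both necessary and sufficient for it. For fixed $K$, the difficulty is confined to inputs near the feasible boundary, because any fixed margin restores linear time generation.

Our results have some limitations. The set-up cost of Algorithm 1 makes it practical only for small $K$ and moderate margins. Its output is uncorrelated beyond lag $K$, as the structure requires, but distant stretches need not be independent, since they share the random shift. The hard instances of Theorem 2.8 have correlations that are nearly but not exactly constant, so the case of a single common correlation with unequal probabilities remains open. Finally, we have not tried to minimize $K_0$. It would be of practical interest to know whether a cost polynomial in $1/\varepsilon$ is possible for $K=1$.
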